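# Indexing Refinement Types: Soundness and Completeness at Positive Signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The calculus $\lambda_{RF}$ of Borkowski, Vazou and Jhala shows that refinement types remain sound when semantic subtyping meets polymorphism. We prove soundness and its converse for an extension of $\lambda_{RF}$ with ghost integers and integer-indexed type variables. A System F program has a given signature if and only if no well-typed, possibly nondeterministic, client can make it go wrong. Signatures have quantifier-free refinements, no existentials, and type quantifiers in positive positions only. Programs may use impredicative polymorphism freely. For recursion-free programs, the derivation needs only quantifier-free implications over the operators of the language, so a decision procedure for linear arithmetic is a complete oracle when these operators are linear. For recursive programs, quantifier-free implications over the primitive recursive functions suffice. Completeness fails without indexed type variables. For recursively enumerable oracles, it also fails with recursion or with one negative type quantifier.

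## 1 Introduction

A refinement type such as $\mathsf{Int}\{\nu: 0\le\nu\}$ selects the values that satisfy a predicate. A checker reduces typing to implications between predicates and passes these to an oracle, usually an SMT solver. Borkowski et al. [2022] captured this design in $\lambda_{RF}$, which has semantic subtyping, existential types and polymorphism, and proved type safety under axioms on the oracle. Their published version [2024] adds denotational soundness. Later soundness theorems cover richer types [Bovel et al. 2026; Ferrarini et al. 2027].

These theorems do not say which safe programs are accepted. Consider

$$\mathit{twice}\doteq\Lambda\alpha{:}\star.\,\lambda g{:}\alpha\to\alpha.\,\lambda x{:}\alpha.\ g\,(g\,x).$$

Applied to negation and $\mathsf{true}$, it returns $\mathsf{true}$. We will see that no $\lambda_{RF}$ refinement of its System F type lets us derive this fact. Completeness is known for *simply typed* programs, relative to an *undecidable* oracle for quantified arithmetic [Unno et al. 2013, 2018]. Those results cover neither polymorphism nor the quantifier-free oracles that checkers use.

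We handle both in a calculus $\lambda_{RI}$, through three contributions.

**1. Extension.** We add ghost parameters and indexed type variables to $\lambda_{RF}$, along with conditionals, recursion, nondeterminism and errors. Subtyping gains only an explicit reflexivity rule. The calculus is sound for every oracle that accepts only true implications, with no closure axioms (§§3–5).

**2. Characterization.** Our main result, Theorem 6.1, turns type safety into an equivalence. It concerns *signatures*: closed types with quantifier-free refinements, no existentials or ghosts, and only positive type quantifiers. These include ML-style type schemes of every order. A System F program has a signature exactly when it is safe with every well-typed client, where clients may be nondeterministic. The program is not rewritten, and every oracle query is quantifier-free. The theorem assumes either that the program is recursion-free or that the operators are the primitive recursive functions. In the first case, with linear operators, the oracle is decidable, and so completeness is absolute.

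**3. Separation.** Without indexed type variables, no sound oracle gives completeness. With recursion, or with one negative type quantifier, no sound recursively enumerable oracle does (§7).

Our proofs are on paper and have not been mechanized.

## 2 Overview

**Proof Landscape.** Soundness follows from a step-indexed model. For completeness, we link the program to a single client that tests its signature, and describe the runs of the linked program by Horn clauses (§6.2). Each System F type then receives a *canonical* refinement, whose ghost index identifies a run-time value. If the test cannot fail, every subterm has its canonical type (§6.3). Finally, we follow the structure of the client to convert the canonical type into the signature (§6.4).

### 2.1 What's hard about Completeness?

**Polymorphism.** In $\lambda_{RF}$, a variable of kind $\star$ cannot be refined, so types cannot tell apart $x$, $g\,x$ and $g\,(g\,x)$. We keep this restriction, but let the variable stand for a *family* of types with a common erasure. For example, $\mathit{twice}$ has type

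$$\forall\alpha{:}\star_1.\ \big([i\mid 0\le i\le 1]\ \alpha\langle i\rangle\to\exists j{:}\mathsf{Int}\{\nu:\nu=i+1\}.\,\alpha\langle j\rangle\big)\to\alpha\langle0\rangle\to\exists j{:}\mathsf{Int}\{\nu:\nu=2\}.\,\alpha\langle j\rangle,$$

where the brackets bind a ghost parameter. The family $\lambda i.\,\mathsf{Bool}\{\nu:\nu\leftrightarrow i\ne1\}$ verifies the example of §1.

**Quantifiers.** The natural precondition of a function says that some run calls it on the given argument. That is an existential statement, and our logic need not eliminate quantifiers. We therefore pass a *certificate* of the call as a further ghost parameter. Without recursion, normalization of System F bounds the size of certificates, and checking one becomes a quantifier-free condition on a fixed number of integers.

## 3 Language

### 3.1 Syntax

**Operators.** Fix a set $\mathcal O$ of total functions on integers, each declared to return $\mathsf{Int}$ or $\mathsf{Bool}$. The latter return $0$ ($\mathsf{false}$) or $1$ ($\mathsf{true}$). The set always contains $=,\le,\neg,\wedge,\vee,\leftrightarrow$ and the integer conditional $\mathsf{ite}$. Connectives and $\mathsf{ite}$ read nonzero as true. These operators together with $+$ are the *linear* operators.

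**Terms.** With $n\in\mathbb Z$ and $op\in\mathcal O$, the unrefined language is:

$$\begin{aligned}
\kappa&::=B\mid\star\qquad\qquad \sigma,\tau::=\mathsf{Int}\mid\mathsf{Bool}\mid\alpha\mid\sigma\to\tau\mid\forall\alpha{:}\kappa.\tau\\
v&::=x\mid n\mid\mathsf{fun}\,f(x{:}\tau).e\mid\Lambda\alpha{:}\kappa.e\\
e&::=v\mid e\,e\mid e[\tau]\mid\mathsf{let}\ x=e\ \mathsf{in}\ e\mid op(\bar e)\mid\mathsf{if}\ e\ \mathsf{then}\ e\ \mathsf{else}\ e\\
&\qquad\mid\mathsf{any}_{\mathsf{Int}}\mid\mathsf{any}_{\mathsf{Bool}}\mid\mathsf{halt}\mid\mathsf{error}
\end{aligned}$$

We write $\lambda x{:}\tau.e$ when $f$ is not free in $e$. A term is *recursion-free* if all its functions have this form.

The *base types* $b$ are $\mathsf{Int}$, $\mathsf{Bool}$ and variables of kind $B$. Only base types instantiate kind $B$, while any type instantiates kind $\star$. Literals have type $\mathsf{Int}$, and $0,1$ also have type $\mathsf{Bool}$. Operators accept arguments of any base types. The terms $\mathsf{halt}$ and $\mathsf{error}$ have every type. Otherwise System F typing, or *F typing*, is standard.

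An *index expression* $w$ is a term built from base-typed variables, literals and operators. A *formula* is an index expression of type $\mathsf{Bool}$.

**Kinds & Types.** As in $\lambda_{RF}$, a predicate $p$ is any term of F type $\mathsf{Bool}$.

$$\begin{aligned}
k&::=B\mid\star_n\quad(n\ge0)\\
s,t&::=b\{\nu:p\}\mid\alpha\langle\bar v\rangle\mid\exists x{:}s.t\mid u\mid[\bar\imath\mid p]\,u\\
u&::=x{:}s\to t\mid\forall\alpha{:}k.t
\end{aligned}$$

A variable of kind $\star_n$ takes $n$ integer indices. We write $\star$ for $\star_0$, $\alpha$ for $\alpha\langle\rangle$, and $b$ for $b\{\nu:\mathsf{true}\}$. The type $[\bar\imath\mid p]\,u$ describes values that have type $u$ for all integers $\bar\imath$ satisfying the formula $p$. We write $\exists\Delta.t$ for a possibly empty prefix of existentials. The *erasure* $\lfloor t\rfloor$ deletes refinements, existential and ghost prefixes, indices, and the subscripts of kinds.

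**Substitution.** A *family* $U$ of kind $\star_n$ has the form $\lambda i_1\dots i_n.t$. Substituting it for $\alpha$ replaces $\alpha\langle\bar v\rangle$ by $t[\bar v/\bar\imath]$. A family of kind $B$ has the form $\exists\Delta.b\{\nu:q\}$. Substituting it replaces $\alpha\{\nu:p\}$ by $\exists\Delta.b\{\nu:p\wedge q\}$, where $q$ is omitted if it is $\mathsf{true}$. Inside predicates, $\alpha$ is replaced by $\lfloor U\rfloor$.

### 3.2 Dynamic Semantics

Evaluation contexts are

$$E::=[\,]\mid E\,e\mid v\,E\mid E[\tau]\mid\mathsf{let}\ x=E\ \mathsf{in}\ e\mid op(\bar v,E,\bar e)\mid\mathsf{if}\ E\ \mathsf{then}\ e\ \mathsf{else}\ e.$$

Reduction $\hookrightarrow$ is closed under these contexts. The *β-steps* are

$$F\,v\hookrightarrow e[F/f,v/x]\quad\text{for }F=\mathsf{fun}\,f(x{:}\tau).e,\qquad\qquad(\Lambda\alpha{:}\kappa.e)[\tau]\hookrightarrow e[\tau/\alpha].$$

A $\mathsf{let}$ substitutes its value, and an operator applied to literals returns its result. A conditional on a literal takes its first branch exactly when the literal is nonzero. The term $\mathsf{any}_b$ steps to any literal of type $b$, and $\mathsf{halt}$ steps to itself. There is no rule for $\mathsf{error}$.

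A closed term is *safe* if all its irreducible reducts are values. Type annotations do not affect reduction, and we ignore them in semantic arguments.

## 4 Static Semantics

### 4.1 Well-formedness

Environments bind term variables to types and type variables to kinds. They grow to the right. A type is well-formed if it is well-scoped, its predicates have F type $\mathsf{Bool}$, its refined variables have kind $B$, and each variable of kind $\star_n$ is applied to $n$ values of F type $\mathsf{Int}$.

Every judgment below requires its environment and types to be well-formed. In addition, $\Gamma\vdash e:t$ requires that $e$ have F type $\lfloor t\rfloor$ in $\lfloor\Gamma\rfloor$. Thus a variable introduced in a premise is not free in the conclusion.

We write $\Gamma,\bar\imath$ for an extension by variables of type $\mathsf{Int}$, and $\Gamma,p$ for $\Gamma,\_{:}\mathsf{Int}\{\nu:p\}$ with $\nu$ fresh. An *oracle* is a relation $\Gamma\vdash p\Rightarrow q$. We abbreviate $\Gamma\vdash\mathsf{true}\Rightarrow q$ to $\Gamma\vdash q$.

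### 4.2 Typing

**Inherited Rules.** Let $\mathsf{self}(t,x)$ conjoin $\nu=x$ to the refinement when $t=\exists\Delta.b\{\nu:p\}$, and let it be $t$ otherwise. Rule T-Var gives both $\Gamma\vdash x:t$ and $\Gamma\vdash x:\mathsf{self}(t,x)$ when $x{:}t\in\Gamma$. The other rules of $\lambda_{RF}$ become:

$$\frac{t_0=[\bar\imath\mid p]\,x{:}s\to t\qquad\Gamma,f{:}t_0,\bar\imath,p,x{:}s\vdash e:t}{\Gamma\vdash\mathsf{fun}\,f(x{:}\lfloor s\rfloor).e:t_0}\ \text{T-Abs}\qquad
\frac{\Gamma\vdash e:x{:}s\to t\qquad\Gamma\vdash e':s}{\Gamma\vdash e\,e':\exists x{:}s.t}\ \text{T-App}$$

$$\frac{\Gamma,\bar\imath,p,\alpha{:}k\vdash e:t}{\Gamma\vdash\Lambda\alpha{:}\lfloor k\rfloor.e:[\bar\imath\mid p]\,\forall\alpha{:}k.t}\ \text{T-TAbs}\qquad
\frac{\Gamma\vdash e:\forall\alpha{:}k.t\qquad U\text{ has kind }k}{\Gamma\vdash e[\lfloor U\rfloor]:t[U/\alpha]}\ \text{T-TApp}$$

$$\frac{\Gamma\vdash e:s\qquad\Gamma,x{:}s\vdash e':t}{\Gamma\vdash\mathsf{let}\ x=e\ \mathsf{in}\ e':t}\ \text{T-Let}\qquad
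\frac{\Gamma\vdash e:s\qquad\Gamma\vdash s\preceq t}{\Gamma\vdash e:t}\ \text{T-Sub}$$

In T-Abs, T-TAbs and T-Eta below, the ghost prefix may be absent. The binding of an unused $f$ may be omitted.

**Operators and Control.** Rule T-Op gives $\Gamma\vdash w:b\{\nu:\nu=w\}$. Rules T-Any and T-Halt give $\Gamma\vdash\mathsf{any}_b:b$ and $\Gamma\vdash\mathsf{halt}:t$. For a formula $p$, we have:

$$\frac{\Gamma,p\vdash e_1:t\qquad\Gamma,\neg p\vdash e_2:t}{\Gamma\vdash\mathsf{if}\ p\ \mathsf{then}\ e_1\ \mathsf{else}\ e_2:t}\ \text{T-If}\qquad
\frac{\Gamma\vdash\mathsf{false}}{\Gamma\vdash\mathsf{error}:t}\ \text{T-Err}$$

**Ghosts.** Five rules manage ghost information without changing the program.

$$\frac{\Gamma,i{:}\mathsf{Int}\{\nu:\nu=w\}\vdash e:t}{\Gamma\vdash e:t}\ \text{T-Def}\qquad
\frac{\Gamma\vdash e:[\bar\imath\mid p]\,u\qquad\Gamma\vdash p[\bar v/\bar\imath]}{\Gamma\vdash e:u[\bar v/\bar\imath]}\ \text{T-Inst}$$

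$$\frac{\Gamma\vdash e:\exists\Delta.s\qquad\Gamma,\Delta,y{:}s\vdash E[y]:t}{\Gamma\vdash E[e]:t}\ \text{T-Open}$$

$$\frac{\Gamma,\bar\imath,p,x{:}s\vdash v\,x:t}{\Gamma\vdash v:[\bar\imath\mid p]\,x{:}s\to t}\ \text{T-Eta}\qquad
\frac{\Gamma,\alpha{:}k\vdash v[\alpha]:t}{\Gamma\vdash v:\forall\alpha{:}k.t}\ \text{T-TEta}$$

In T-Inst, the values $\bar v$ have F type $\mathsf{Int}$.

### 4.3 Subtyping

We use reflexivity (S-Refl) and the five rules of $\lambda_{RF}$.

$$\frac{\Gamma,\nu{:}b\vdash p\Rightarrow q}{\Gamma\vdash b\{\nu:p\}\preceq b\{\nu:q\}}\ \text{S-Base}\qquad
\frac{\Gamma\vdash s'\preceq s\qquad\Gamma,x{:}s'\vdash t\preceq t'}{\Gamma\vdash x{:}s\to t\preceq x{:}s'\to t'}\ \text{S-Func}$$

$$\frac{\Gamma\vdash v:s\qquad\Gamma\vdash t\preceq t'[v/x]}{\Gamma\vdash t\preceq\exists x{:}s.t'}\ \text{S-Witn}\qquad
\frac{\Gamma,x{:}s\vdash t\preceq t'}{\Gamma\vdash\exists x{:}s.t\preceq t'}\ \text{S-Bind}\qquad
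\frac{\Gamma,\alpha{:}k\vdash t\preceq t'}{\Gamma\vdash\forall\alpha{:}k.t\preceq\forall\alpha{:}k.t'}\ \text{S-Poly}$$

Thus $\lambda_{RI}$ contains $\lambda_{RF}$, up to presentation. Our terms carry only F types, our function arguments are annotated, and we omit ascriptions. We represent Booleans by $0,1$ and curried primitives by abstractions over operators.

### 4.4 Implication

The *hypotheses* of $\Gamma$ come from its bindings of the form $x{:}b\{\nu:p\}$. Such a binding contributes $p[x/\nu]$ if $p$ is a formula, and $x=0\vee x=1$ if $b=\mathsf{Bool}$. A *solution* of $\Gamma$ assigns integers to its base-typed variables so that all hypotheses are true.

The *quantifier-free oracle* $\mathsf{QF}$ accepts $\Gamma\vdash p\Rightarrow q$ when $p,q$ are formulas and every solution satisfying $p$ satisfies $q$. For the linear operators, this is a decidable query in linear integer arithmetic. Adding bindings only adds hypotheses, so $\mathsf{QF}$ derivations admit weakening. We use this silently.

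## 5 $\lambda_{RI}$ Soundness

**Denotations.** Following Appel and McAllester [2001], a *semantic type* $A$ is a sequence $A_0\supseteq A_1\supseteq\cdots$ of sets of closed values. Define

$$\mathcal E_m(A)=\{e\mid\text{if }e\hookrightarrow^l e'\text{ with }l\le m\text{ and }e'\text{ irreducible, then }e'\in A_{m-l}\}.$$

A valuation $\theta$ maps term variables to closed values. It maps variables of kind $B$ to semantic types containing only integers, and variables of kind $\star_n$ to functions from $\mathbb Z^n$ to semantic types. Write $\theta\models p$ if $\theta p$ can reduce to a nonzero integer. At every index, $\mathsf{Int}$ denotes $\mathbb Z$ and $\mathsf{Bool}$ denotes $\{0,1\}$. A base variable denotes its value under $\theta$. Further,

$$\begin{aligned}
[\![b\{\nu:p\}]\!]^\theta_m&=\{n\in[\![b]\!]^\theta_m\mid\theta[\nu\mapsto n]\models p\}\\
[\![\alpha\langle\bar v\rangle]\!]^\theta_m&=\theta(\alpha)(\theta\bar v)_m\quad\text{(empty unless }\theta\bar v\text{ are integers)}\\
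[\![\exists x{:}s.t]\!]^\theta_m&=\textstyle\bigcup_{v\in[\![s]\!]^\theta_m}[\![t]\!]^{\theta[x\mapsto v]}_m\\
[\![x{:}s\to t]\!]^\theta_m&=\{v\mid v\,v'\in\mathcal E_l([\![t]\!]^{\theta[x\mapsto v']})\text{ for all }l\le m,\ v'\in[\![s]\!]^\theta_l\}\\
[\![\forall\alpha{:}k.t]\!]^\theta_m&=\{v\mid v[\cdot]\in\mathcal E_m([\![t]\!]^{\theta[\alpha\mapsto A]})\text{ for all }A\text{ of kind }k\}\\
[\![\,[\bar\imath\mid p]\,u]\!]^\theta_m&=\{v\mid v\in[\![u]\!]^{\theta[\bar\imath\mapsto\bar n]}_m\text{ whenever }\theta[\bar\imath\mapsto\bar n]\models p\}.
\end{aligned}$$

Write $\theta\in[\![\Gamma]\!]_m$ if $\theta$ respects kinds and $\theta x\in[\![t]\!]^\theta_m$ for every $x{:}t\in\Gamma$. For closed $e$ and $t$, write $\models e:t$ if $e\in\mathcal E_m([\![t]\!])$ for all $m$.

An oracle is *sound* if, whenever it accepts $\Gamma\vdash p\Rightarrow q$, every $\theta$ in any $[\![\Gamma]\!]_m$ that satisfies $p$ also satisfies $q$. Such a $\theta$ restricts to a solution of $\Gamma$, so $\mathsf{QF}$ is sound.

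**Theorem 5.1 (Type Safety).** *Suppose $\varnothing\vdash e:t$.*

1. *For any oracle, each irreducible reduct of $e$ is a value or has the form $E[\mathsf{error}]$.*
2. *For a sound oracle, $\models e:t$. In particular, $e$ is safe.*

*Proof.* Part (1) is the usual progress and preservation argument for F typing [Pierce 2002], which every derivation presupposes. Part (2) is the closed case of the next lemma. ∎

On the terms of Borkowski et al. [2022], which contain no $\mathsf{error}$, part (1) is their type safety statement.

**Lemma 5.2 (Denotational Soundness).** *Let the oracle be sound and $\theta\in[\![\Gamma]\!]_m$. If $\Gamma\vdash e:t$, then $\theta e\in\mathcal E_m([\![t]\!]^\theta)$. If $\Gamma\vdash s\preceq t$, then $[\![s]\!]^\theta_m\subseteq[\![t]\!]^\theta_m$.*

The proof is in Appendix A.

## 6 $\lambda_{RI}$ Completeness

Derivations in this section use $\mathsf{QF}$ unless stated otherwise.

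**Signatures.** A *signature* is a closed well-formed type $P$ of the following grammar, in which every $p$ is a formula and $\kappa\in\{B,\star_0\}$.

$$P::=b\{\nu:p\}\mid\beta\mid x{:}Q\to P\mid\forall\beta{:}\kappa.P\qquad\qquad Q::=b\{\nu:p\}\mid\beta\mid x{:}P\to Q$$

**Testers.** Let $t^\circ$ be $t$ with its free type variables replaced by $\mathsf{Int}$. Adapting Sato et al. [2015], we define a checker for each $P$ and a generator for each $Q$. Here a variable $\beta$ of kind $\star_0$ is treated as $\mathsf{Int}\{\nu:\mathsf{true}\}$.

$$\begin{aligned}
\mathit{chk}(b\{\nu:p\},z)&=\mathsf{if}\ p[z/\nu]\ \mathsf{then}\ \mathsf{halt}\ \mathsf{else}\ \mathsf{error}\\
\mathit{chk}(x{:}Q\to P,z)&=\mathsf{let}\ x=\mathit{gen}(Q)\ \mathsf{in}\ \mathsf{let}\ z'=z\,x\ \mathsf{in}\ \mathit{chk}(P,z')\\
\mathit{chk}(\forall\beta{:}\kappa.P,z)&=\mathsf{let}\ z'=z[\mathsf{Int}]\ \mathsf{in}\ \mathit{chk}(P,z')\\
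\mathit{gen}(b\{\nu:p\})&=\mathsf{let}\ \nu=\mathsf{any}_{b^\circ}\ \mathsf{in}\ \mathsf{if}\ p\ \mathsf{then}\ \nu\ \mathsf{else}\ \mathsf{halt}\\
\mathit{gen}(x{:}P\to Q)&=\lambda x{:}\lfloor P^\circ\rfloor.\ \mathsf{if}\ \mathsf{any}_{\mathsf{Bool}}\ \mathsf{then}\ \mathit{chk}(P,x)\ \mathsf{else}\ \mathit{gen}(Q)
\end{aligned}$$

**Theorem 6.1 (Soundness and Completeness).** *Let $t$ be a signature and $e$ a closed term of F type $\lfloor t\rfloor$. Assume that $e$ is recursion-free, or that $\mathcal O$ is the set of primitive recursive functions. The following are equivalent.*

1. *$\varnothing\vdash e:t$ with the oracle $\mathsf{QF}$.*
2. *$\varnothing\vdash e:t$ with some sound oracle.*
3. *$\models e:t$.*
4. *$\mathsf{let}\ z=e\ \mathsf{in}\ e'$ is safe for every client $z{:}t\vdash e':t'$.*
5. *$\mathsf{let}\ z=e\ \mathsf{in}\ \mathit{chk}(t,z)$ is safe.*

For a monomorphic first-order signature, condition (5) is ordinary partial correctness: arguments that meet the preconditions cause no error, and all results meet the postcondition. At higher orders, it matters that clients can pass nondeterministic functions. For instance, $\lambda g.\,(g\,0=g\,0)$ does not always return $\mathsf{true}$.

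*Proof.* (1)⇒(2) holds because $\mathsf{QF}$ is sound, and (2)⇒(3) is Theorem 5.1. For (3)⇒(4), apply Lemma 5.2 to the client and compose using Lemma A.1. Lemma 6.5 gives (4)⇒(5). We prove (5)⇒(1) in §§6.2–6.4. ∎

**Corollary 6.2 (Decidability).** *For the linear operators, it is decidable whether a closed recursion-free term has a given signature.*

*Proof.* Check F typing. Then search in parallel for a derivation and for a failing run of the program in (5). Exactly one search succeeds. ∎

**Corollary 6.3 (Preservation).** *Under the assumptions of Theorem 6.1, if $\varnothing\vdash e:t$ and $e\hookrightarrow e'$, then $\varnothing\vdash e':t$, both with $\mathsf{QF}$.*

*Proof.* Reduction preserves F typing, recursion-freedom and condition (5). ∎

### 6.1 Typing the Tester

Say that a variable $y$ *meets* $b\{\nu:p\}$ in $\Gamma$ if it has F type $b$ and $\Gamma\vdash p[y/\nu]$. For other types $s$, say that $y$ meets $s$ if $\Gamma\vdash y:s$. By T-Op and S-Base, meeting a type implies having it.

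**Lemma 6.4 (Dependent Application).** *Let $x{:}s\to t$ have the form $P$ or $Q$. If $\Gamma\vdash g:x{:}s\to t$ and $y$ meets $s$, then $\Gamma\vdash g\,y:t[y/x]$.*

*Proof.* If $s$ is not a refined base type, then $x$ occurs in no formula and hence not in $t$. T-App gives $\exists x{:}s.t$, which is a subtype of $t$ by S-Bind and S-Refl.

Otherwise let $s'=b\{\nu:\nu=y\}$, so that $y:s'$ and $s'\preceq s$. In any extension of $\Gamma,x{:}s'$, the types $t$ and $t[y/x]$ are subtypes of each other. This follows by induction on $t$, using the hypothesis $x=y$ at S-Base. Thus S-Func gives $g:x{:}s'\to t[y/x]$, and we finish as before. ∎

**Lemma 6.5 (Testers).** *Whenever the types are well-formed in $\Gamma$, we have $\Gamma\vdash\mathit{gen}(Q):Q^\circ$. If $z{:}P^\circ\in\Gamma$, then $\Gamma\vdash\mathit{chk}(P,z):t'$ for every $t'$.*

*Proof.* Use simultaneous induction. In a base checker, $p[z/\nu]$ is a hypothesis, so T-Err types the second branch. The other checkers use T-Let, with Lemma 6.4 or T-TApp. In a base generator, T-If supplies $p$, so $\nu$ meets the required type. A function generator uses T-Abs, then T-Open on $\mathsf{any}_{\mathsf{Bool}}$, then T-If and both induction hypotheses. ∎

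### 6.2 Reifying Evaluation

Assume from now on that $M=\mathsf{let}\ z=e\ \mathsf{in}\ \mathit{chk}(t,z)$ is safe. Rename its binders apart, and fix an F derivation in which $e$ has type $\lfloor t\rfloor$. Let $d$ range over occurrences of subterms of $M$.

**Evaluation Clauses.** A *machine value* $a,c,r$ is an integer or a closure $\langle d,\rho\rangle$. Here $d$ is a function or type abstraction, and $\rho$ lists machine values for the term variables in scope at $d$. We write $\rho(x)$ for lookup and $\rho a$ for extension. Each occurrence contributes the following clauses, whose premises are ordered.

| $d$ | Premises and side conditions | Conclusion |
|---|---|---|
| $x$ | | $\mathrm{Val}_d(\rho,\rho(x))$ |
| $n$ | | $\mathrm{Val}_d(\rho,n)$ |
| $\mathsf{any}_b$ | $n$ is a literal of type $b$ | $\mathrm{Val}_d(\rho,n)$ |
| any abstraction | | $\mathrm{Val}_d(\rho,\langle d,\rho\rangle)$ |
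| $op(d_1,\dots,d_j)$ | $\mathrm{Val}_{d_1}(\rho,n_1),\dots,\mathrm{Val}_{d_j}(\rho,n_j)$ | $\mathrm{Val}_d(\rho,op(\bar n))$ |
| $\mathsf{if}\ d_0\ \mathsf{then}\ d_1\ \mathsf{else}\ d_2$ | $\mathrm{Val}_{d_0}(\rho,n),\ n\ne0,\ \mathrm{Val}_{d_1}(\rho,r)$ | $\mathrm{Val}_d(\rho,r)$ |
| the same | $\mathrm{Val}_{d_0}(\rho,n),\ n=0,\ \mathrm{Val}_{d_2}(\rho,r)$ | $\mathrm{Val}_d(\rho,r)$ |
| $\mathsf{let}\ x=d_1\ \mathsf{in}\ d_2$ | $\mathrm{Val}_{d_1}(\rho,a),\ \mathrm{Val}_{d_2}(\rho a,r)$ | $\mathrm{Val}_d(\rho,r)$ |
| $d_1\,d_2$ | $\mathrm{Val}_{d_1}(\rho,c),\ \mathrm{Val}_{d_2}(\rho,a),\ \mathrm{Ret}(c,a,r)$ | $\mathrm{Val}_d(\rho,r)$ |
| $d_1[\sigma]$ | $\mathrm{Val}_{d_1}(\rho,c),\ \mathrm{Ret}(c,r)$ | $\mathrm{Val}_d(\rho,r)$ |
| $\mathsf{fun}\,f(x{:}\sigma).d_0$ | $\mathrm{Val}_{d_0}(\rho\,\langle d,\rho\rangle\,a,\ r)$ | $\mathrm{Ret}(\langle d,\rho\rangle,a,r)$ |
| $\Lambda\alpha{:}\kappa.d_0$ | $\mathrm{Val}_{d_0}(\rho,r)$ | $\mathrm{Ret}(\langle d,\rho\rangle,r)$ |

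There are no clauses for $\mathsf{halt}$ or $\mathsf{error}$. The last two rows are the *β-clauses*.

**Request Clauses.** Each evaluation fact has a *request*, obtained by forgetting its result:

$$\mathrm{req}(\mathrm{Val}_d(\rho,r))=\mathrm{Reach}_d(\rho),\qquad\mathrm{req}(\mathrm{Ret}(c,\bar a,r))=\mathrm{Call}(c,\bar a),$$

where $\bar a$ has length zero or one. We add the axiom $\mathrm{Reach}_M()$. For each evaluation clause with conclusion $A$, and each of its premises $A_j$, we also add a clause concluding $\mathrm{req}(A_j)$. Its assumptions are $\mathrm{req}(A)$ and the premises and side conditions before $A_j$. This is the magic-sets construction [Bancilhon et al. 1986].

A *certificate* is a derivation tree over all these clauses. Its *β-nodes* are the uses of β-clauses and of their request clauses. A certificate is *live* if it proves a request, or proves an evaluation fact whose request has a certificate.

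Let $\mathrm{tm}$ read machine values back as terms, by substituting environments into closures. Let $\mathrm{tm}(\mathrm{Reach}_d(\rho))$ be $d$ with $\mathrm{tm}(\rho)$ substituted. Let $\mathrm{tm}(\mathrm{Call}(c,\bar a))$ be the corresponding term or type application.

**Lemma 6.6 (Adequacy).** *Consider a certificate with $\ell$ β-nodes.*

1. *If it proves an evaluation fact $A$ with result $r$, then $\mathrm{tm}(\mathrm{req}\,A)\hookrightarrow^*\mathrm{tm}(r)$ with $\ell$ β-steps.*
2. *If it proves a request $R$, then $M\hookrightarrow^*E[\mathrm{tm}(R)]$ with $\ell$ β-steps, for some $E$.*

*In particular, $\mathrm{Reach}_d(\rho)$ has no certificate when $d$ is $\mathsf{error}$.*

*Proof.* Take an evaluation clause with conclusion $A$. Suppose the side conditions before $A_j$ hold, and the premises before $A_j$ have reductions as in (1). Performing these in order, with the step for $\mathsf{let}$ or $\mathsf{if}$ where needed, takes $\mathrm{tm}(\mathrm{req}\,A)$ to some $E[\mathrm{tm}(\mathrm{req}\,A_j)]$. One additional β-step is needed exactly for the β-clauses. Performing the reductions for all premises gives $\mathrm{tm}(r)$, after one more step for $op$ and $\mathsf{any}$.

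Induction on certificates now gives (1), and then (2). The last claim follows from the safety of $M$. ∎

**Codes.** Machine values, facts and certificates are trees over a finite alphabet with integer leaves. A certificate node consists of a clause name applied to its conclusion and its subcertificates. The next lemma is our only use of the assumption on recursion and operators. Its proof is in Appendix B.

**Lemma 6.7 (Coding).** *There are $N\ge1$, a subtree-closed set $\mathcal T$ containing all integers and live certificates, and an injective coding $\mathcal T\to\mathbb Z^N$, such that:*

1. *A tuple $\ulcorner x\urcorner$ of index expressions computes the code of the integer $x$. For each symbol $g$, a tuple of index expressions computes the code of $g(\bar T)$ from the codes of $\bar T$, whenever $g(\bar T)\in\mathcal T$.*
2. *For each relation $R$, a formula $\widehat R(\boldsymbol\pi,\bar{\mathbf a})$ holds exactly when its arguments code trees $\pi,\bar a\in\mathcal T$ and $\pi$ is a certificate of $R(\bar a)$.*

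Bold letters denote $N$-tuples of integer variables, and $\boldsymbol\rho$ denotes a list of such tuples. We say that $\Gamma$ *knows* $R(\bar{\mathbf a})$ if $\Gamma\vdash\widehat R(\boldsymbol\pi,\bar{\mathbf a})$ for some tuple $\boldsymbol\pi$ of its variables.

A *definitional extension* of $\Gamma$ adds bindings $i{:}\mathsf{Int}\{\nu:\nu=w\}$. Every solution of $\Gamma$ extends to it. By T-Def, we may pass to such an extension whenever we are deriving a typing judgment.

**Lemma 6.8 (Replay).** *Fix a clause. Assign tuples to its machine-value parameters and index expressions to its integer parameters. Suppose that, in every solution of $\Gamma$, these describe an instance whose side conditions hold. Suppose also that $\Gamma$ knows facts which, in every solution, decode to the premises of that instance and, for an evaluation clause, to the request of its conclusion. Then a definitional extension of $\Gamma$ knows the conclusion.*

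*A value in the conclusion may keep a tuple that already codes it. Other values receive new tuples, and the tuple of an integer $w$ is defined as $\ulcorner w\urcorner$.*

*Proof.* In each solution, the known premises come with codes of certificates. Applying the clause to these certificates gives a live certificate, which therefore lies in $\mathcal T$ with all its subtrees. This tree is a fixed arrangement of symbols around trees whose codes are available and integers given by index expressions. By Lemma 6.7(1), its code and the codes of its conclusion's values are computed by index expressions that do not depend on the solution. Define new tuples by these expressions and apply Lemma 6.7(2). ∎

### 6.3 Canonical Typing

For each F type $\tau$, we define a type $T_\tau(\mathbf a)$ with erasure $\tau$. For an evaluation relation $R$, abbreviate

$$\Sigma_\tau R(\bar{\mathbf a})\ \doteq\ \exists\mathbf r,\boldsymbol\pi{:}\mathsf{Int}.\ \exists\_{:}\mathsf{Int}\{\nu:\widehat R(\boldsymbol\pi,\bar{\mathbf a},\mathbf r)\}.\ T_\tau(\mathbf r).$$

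Let $B^+=B$ and $\star^+=\star_N$. By recursion on $\tau$, put

$$\begin{aligned}
T_b(\mathbf a)&=b\{\nu:\mathbf a=\ulcorner\nu\urcorner\}\\
T_\alpha(\mathbf a)&=\alpha\langle\mathbf a\rangle\ \text{ if }\alpha{:}\star_N,\qquad T_\beta(\mathbf a)=\beta\ \text{ if }\beta{:}\star_0\\
T_{\sigma\to\tau}(\mathbf c)&=[\mathbf a,\boldsymbol\pi\mid\widehat{\mathrm{Call}}(\boldsymbol\pi,\mathbf c,\mathbf a)]\ x{:}T_\sigma(\mathbf a)\to\Sigma_\tau\mathrm{Ret}(\mathbf c,\mathbf a)\\
T_{\forall\alpha:\kappa.\tau}(\mathbf c)&=[\boldsymbol\pi\mid\widehat{\mathrm{Call}}(\boldsymbol\pi,\mathbf c)]\ \forall\alpha{:}\kappa^+.\ \Sigma_\tau\mathrm{Ret}(\mathbf c).
\end{aligned}$$

Let $U_\sigma$ be the family $\lambda\mathbf a.T_\sigma(\mathbf a)$ when it instantiates kind $\star_N$, and the base type $\sigma$ when it instantiates kind $B$. Then

$$T_\tau(\mathbf r)[U_\sigma/\alpha]=T_{\tau[\sigma/\alpha]}(\mathbf r).\tag{$*$}$$

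For $\tau=\alpha$, this is the definition of substitution. The other cases follow by induction, since the formulas mention no types. Equation $(*)$ lets one typing of a polymorphic term serve all its instances, including the impredicative ones.

We use two derived steps.

- **Opening.** A term of type $\Sigma_\tau R(\bar{\mathbf a})$ in evaluation position can be replaced by a variable $y{:}T_\tau(\mathbf r)$, in an environment that knows $R(\bar{\mathbf a},\mathbf r)$. This is T-Open. The evaluation context may be empty, and further existentials may precede $\Sigma$.
- **Packing.** If $\Gamma$ knows $R(\bar{\mathbf a},\mathbf r)$, then $T_\tau(\mathbf r)\preceq\Sigma_\tau R(\bar{\mathbf a})$. Use S-Witn with witnesses $\mathbf r$, the certificate's tuple, and $0$, followed by S-Refl.

**Lemma 6.9 (Canonical Typing).** *Let $d$ be an occurrence in $e$ of F type $\tau$. Suppose $\Gamma$ binds each type variable $\alpha{:}\kappa$ in scope at kind $\kappa^+$, binds each term variable $x{:}\sigma$ in scope at type $T_\sigma(\boldsymbol\rho(x))$, and knows $\mathrm{Reach}_d(\boldsymbol\rho)$. Then*

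$$\Gamma\vdash d:\Sigma_\tau\mathrm{Val}_d(\boldsymbol\rho).$$

*Proof.* Use induction on $d$. To *run* an immediate subterm means to replay its request clause, apply the induction hypothesis, and open the result. Note that a binding $y{:}T_b(\mathbf a)$ supplies the hypothesis $\mathbf a=\ulcorner y\urcorner$, so $y$ can serve as an integer parameter in Lemma 6.8.

*Variable.* Use T-Var, replay the evaluation clause, and pack.

*Literal $n$.* Replay the evaluation clause with $\mathbf r=\ulcorner n\urcorner$. T-Op and S-Base give $n:T_\tau(\mathbf r)$. Pack.

*$\mathsf{any}_b$.* T-Any and T-Open replace the term by $y{:}b$. Proceed as for a literal, with $y$ in place of $n$. For $b=\mathsf{Bool}$, the side condition is a hypothesis.

*$\mathsf{halt}$ and $\mathsf{error}$.* The first uses T-Halt. For the second, a solution of $\Gamma$ would give a certificate forbidden by Lemma 6.6. Hence $\Gamma\vdash\mathsf{false}$, and T-Err applies.

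*Operator.* Run the arguments from left to right, obtaining variables $\bar y$. Proceed as for a literal, with $op(\bar y)$ in place of $n$.

*Conditional.* Run the condition, obtaining $y$, and apply T-If. In each branch, the new hypothesis is the side condition needed to run that branch. Run it, replay the evaluation clause for $d$, and pack.

*Let.* Run $d_1$, obtaining $y{:}T_\sigma(\mathbf a)$. T-Let binds $x$ at this type. Run $d_2$ at $\boldsymbol\rho\mathbf a$, replay the evaluation clause, and pack.

*Application.* Run both subterms, obtaining $y_1{:}T_{\sigma\to\tau}(\mathbf c)$ and $y_2{:}T_\sigma(\mathbf a)$. Replay the clause for $\mathrm{Call}(\mathbf c,\mathbf a)$. Its certificate discharges the guard in T-Inst, so T-App gives

$$y_1\,y_2:\exists x{:}T_\sigma(\mathbf a).\ \Sigma_\tau\mathrm{Ret}(\mathbf c,\mathbf a).$$

Open this, replay the evaluation clause for $d$, and pack.

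*Type application $d_1[\sigma]$.* Run $d_1$, obtaining $y$ with tuple $\mathbf c$. Replay the clause for $\mathrm{Call}(\mathbf c)$. Apply T-Inst, then T-TApp with $U_\sigma$. By $(*)$, the type of $y[\sigma]$ is $\Sigma_\tau\mathrm{Ret}(\mathbf c)$. Open, replay and pack.

*Function, with $\tau=\sigma\to\tau'$.* Replay the clause for $\mathrm{Val}_d(\boldsymbol\rho,\mathbf c)$. In every solution, $\mathbf c$ now codes $\langle d,\rho\rangle$. By packing, it suffices to derive $d:T_\tau(\mathbf c)$. T-Abs adds $f{:}T_\tau(\mathbf c)$ and $x{:}T_\sigma(\mathbf a)$, and its guard makes $\mathrm{Call}(\mathbf c,\mathbf a)$ known. We can therefore run the body at $\boldsymbol\rho\mathbf c\mathbf a$. Replay the β-clause and pack into $\Sigma_{\tau'}\mathrm{Ret}(\mathbf c,\mathbf a)$.

*Type abstraction.* Obtain $\mathbf c$ in the same way. T-TAbs adds $\alpha{:}\kappa^+$ and makes $\mathrm{Call}(\mathbf c)$ known. Run the body at $\boldsymbol\rho$, replay the β-clause, and pack. ∎

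### 6.4 From Canonical Types to Signatures

Let $d$ be an occurrence of $\mathit{chk}(P,z)$ or $\mathit{gen}(Q)$ in the tester. We say that $\Gamma$ *tracks* $d$ at $\boldsymbol\rho$ if:

- $P$, respectively $Q$, is well-formed in $\Gamma$, with type variables at their kinds in the signature;
- $\Gamma$ knows $\mathrm{Reach}_d(\boldsymbol\rho)$; and
- $\Gamma\vdash\boldsymbol\rho(x)=\ulcorner x\urcorner$ for each term variable $x$ free in $P$, respectively $Q$.

The variables in the last condition all have base types.

**Lemma 6.10 (Conversion).** *Suppose $\Gamma$ tracks $d$ at $\boldsymbol\rho$.*

1. *If $d=\mathit{chk}(P,z)$ and $y{:}T_{\lfloor P\rfloor}(\boldsymbol\rho(z))\in\Gamma$, then $y$ meets $P$ in $\Gamma$.*
2. *If $d=\mathit{gen}(Q)$ and $y{:}Q\in\Gamma$, then some definitional extension knows $\mathrm{Val}_d(\boldsymbol\rho,\mathbf r)$ and derives $y:T_{\lfloor Q\rfloor}(\mathbf r)$, for some $\mathbf r$. If $Q$ is a refined base type, it also proves $\mathbf r=\ulcorner y\urcorner$.*

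*Proof.* First consider an occurrence of an index expression $w$ whose request is known at $\boldsymbol\rho$. Suppose that $\boldsymbol\rho(x)=\ulcorner w_x\urcorner$ is provable for each of its variables $x$. Replaying clauses along the structure of $w$ makes its evaluation known, with result $\ulcorner w[\bar w_x/\bar x]\urcorner$. We use this to evaluate the tester's conditions.

Now use simultaneous induction on $P$ and $Q$.

*(1), $P=b\{\nu:p\}$.* We have $\boldsymbol\rho(z)=\ulcorner y\urcorner$. So a definitional extension knows that the condition evaluates to $p[y/\nu]$. If a solution of $\Gamma$ made this zero, we could extend the solution and obtain a certificate reaching $\mathsf{error}$. By Lemma 6.6, $\Gamma\vdash p[y/\nu]$.

*(1), $P=\beta$.* Here $T_\beta(\boldsymbol\rho(z))=\beta$, so T-Var suffices.

*(1), $P=x{:}Q\to P'$.* By T-Eta, add $x{:}Q$ and aim for $y\,x:P'$. Replay the request for $\mathit{gen}(Q)$. Part (2), applied to $x$, gives a result tuple $\mathbf a$ with $x:T_{\lfloor Q\rfloor}(\mathbf a)$. Replay the clauses that enter the inner $\mathsf{let}$ and evaluate the two variables of $z\,x$. This makes $\mathrm{Call}(\boldsymbol\rho(z),\mathbf a)$ known.

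T-Inst, T-App and opening replace $y\,x$ by $y'{:}T_{\lfloor P'\rfloor}(\mathbf r)$, with $\mathrm{Ret}(\boldsymbol\rho(z),\mathbf a,\mathbf r)$ known. Replay the evaluation of $z\,x$ and the request for $\mathit{chk}(P',z')$. The environment tracks this checker at $\boldsymbol\rho\mathbf a\mathbf r$, since part (2) gave $\mathbf a=\ulcorner x\urcorner$ if $x$ has base type. Part (1) yields $y':P'$.

*(1), $P=\forall\beta{:}\kappa.P'$.* By T-TEta, add $\beta{:}\kappa$ and aim for $y[\beta]:P'$. Replay the clauses for $z[\mathsf{Int}]$ up to $\mathrm{Call}(\boldsymbol\rho(z))$. This request does not record a type argument. Thus T-Inst, T-TApp with $U_\beta$, and $(*)$ give $y[\beta]:\Sigma_{\lfloor P'\rfloor}\mathrm{Ret}(\boldsymbol\rho(z))$. Open this, replay the evaluation of $z[\mathsf{Int}]$ and the request for $\mathit{chk}(P',z')$, and apply part (1).

*(2), $Q=b\{\nu:p\}$.* Replay the request and evaluation of $\mathsf{any}$, choosing the integer $y$, so that $\mathbf r=\ulcorner y\urcorner$. If $b=\mathsf{Bool}$, the side condition is a hypothesis. The generator's condition evaluates to $p[y/\nu]$, which is also a hypothesis. Replay the first branch, the conditional and the $\mathsf{let}$ to obtain $\mathrm{Val}_d(\boldsymbol\rho,\mathbf r)$. T-Op and S-Base give $y:T_b(\mathbf r)$.

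*(2), $Q=\beta$.* Replay in the same way, choosing $0$. The condition is $\mathsf{true}$, and $y$ already has type $T_\beta(\mathbf r)=\beta$.

*(2), $Q=x{:}P\to Q'$.* Replay the clause for $\mathrm{Val}_d(\boldsymbol\rho,\mathbf c)$. We derive $y:T_{\lfloor Q\rfloor}(\mathbf c)$ by T-Eta. This adds $x{:}T_{\lfloor P\rfloor}(\mathbf a)$, makes $\mathrm{Call}(\mathbf c,\mathbf a)$ known, and leaves the goal

$$y\,x:\Sigma_{\lfloor Q'\rfloor}\mathrm{Ret}(\mathbf c,\mathbf a).$$

Replay the entry into the generator's body at $\boldsymbol\rho'=\boldsymbol\rho\mathbf c\mathbf a$. Then replay *both* outcomes of $\mathsf{any}_{\mathsf{Bool}}$ and the requests for both branches. The environment now tracks $\mathit{chk}(P,x)$ and $\mathit{gen}(Q')$ at $\boldsymbol\rho'$. Indeed, if $x$ has base type, its binding supplies $\mathbf a=\ulcorner x\urcorner$.

By part (1), $x$ meets $P$. Lemma 6.4 gives $y\,x:Q'$, and T-Open replaces this term by $y'{:}Q'$. Part (2) gives $y':T_{\lfloor Q'\rfloor}(\mathbf r)$, where $\mathbf r$ is a known result of the second branch. Replay the conditional and the β-clause to obtain $\mathrm{Ret}(\mathbf c,\mathbf a,\mathbf r)$, and pack. ∎

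*Proof of Theorem 6.1, (5)⇒(1).* Starting from the empty environment, replay $\mathrm{Reach}_M()$ and then $\mathrm{Reach}_e()$. Lemma 6.9 gives $e:\Sigma_{\lfloor t\rfloor}\mathrm{Val}_e()$. Open this to obtain $y{:}T_{\lfloor t\rfloor}(\mathbf r)$, and replay the request for $\mathit{chk}(t,z)$. Since $t$ is closed, the environment tracks this checker. Lemma 6.10(1) gives $y:t$. Discharging T-Open and T-Def yields $\varnothing\vdash e:t$. ∎

## 7 Limits of Completeness

**Theorem 7.1 (Indices are Needed).** *Let $e_0=\mathit{twice}[\mathsf{Bool}]\,(\lambda y{:}\mathsf{Bool}.\neg y)\ \mathsf{true}$ and $t_0=\mathsf{Bool}\{\nu:\nu=\mathsf{true}\}$. Then $\varnothing\vdash e_0:t_0$ with $\mathsf{QF}$. For no sound oracle does this judgment have a derivation using only the kinds $B$ and $\star_0$.*

*Proof.* The first claim follows from Theorem 6.1. Suppose there were a derivation using only $B$ and $\star_0$.

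Mark the outer application in $g\,(g\,x)$, and follow the mark upward through the derivation. T-Open may replace its subterms by variables. Nevertheless, wherever the mark survives, it has the form $g'\,e'$ with $g'$ a variable of F type $\alpha\to\alpha$. Let $(\cdot)^\dagger$ replace the marked application by

$$(\lambda y.\ \mathsf{let}\ y'=g'\,y\ \mathsf{in}\ y)\ e',$$

which makes the call but returns its argument. We claim that each judgment $\Gamma\vdash e:t$ in the derivation satisfies $\theta e^\dagger\in\mathcal E_m([\![t]\!]^\theta)$ for all $\theta\in[\![\Gamma]\!]_m$.

The translation preserves values. It also preserves evaluation contexts, unless the hole is the operator of the marked application. So the induction of Lemma 5.2 applies except in two cases.

*T-Open at that operator.* The opened term is the variable $g'$, so $\theta g'\in[\![\exists\Delta.s]\!]^\theta_m$. Extend $\theta$ by witnesses for $\Delta$ and by $y\mapsto\theta g'$. The induction hypothesis for the second premise is then the claim.

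*T-App at the mark.* Let $g':x{:}s\to t$. Both $s$ and $t$ erase to $\alpha$, which has kind $\star_0$, so both have the form $\exists\Delta.\alpha$. At each index $l$, such a type denotes either $\theta(\alpha)_l$ or the empty set. The argument value $v$ therefore lies in $\theta(\alpha)$. If the call on $v$ returns at index $l$, then $[\![t]\!]^{\theta[x\mapsto v]}_l$ is nonempty. It thus equals $\theta(\alpha)_l$ and contains $v$. Lemma A.1 gives the claim at type $\exists x{:}s.t$.

Hence $\models e_0^\dagger:t_0$. But $e_0^\dagger$ reduces to $\mathsf{false}$, a contradiction. ∎

**Theorem 7.2 (The Restrictions are Needed).** *Take the linear operators and any sound, recursively enumerable oracle. There are closed terms $e$ of F type $\lfloor t\rfloor$ with $\models e:t$, but no derivation of $\varnothing\vdash e:t$, in each of these cases:*

1. *$t=\mathsf{Bool}$, and $e$ uses recursion.*
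2. *$t=(\forall\alpha{:}\star.(\alpha\to\alpha)\to\alpha\to\alpha)\to\mathsf{Bool}$, and $e$ is recursion-free.*

*Proof.* The two-counter machines that run forever from zero counters do not form a recursively enumerable set [Minsky 1967]. Given a machine $C$, represent its configuration $(q,a,a')$ by the value

$$\lambda j{:}\mathsf{Int}.\ \mathsf{ite}(j=0,q,\mathsf{ite}(j=1,a,a')).$$

Let $\mathit{init}$ represent the initial configuration. A recursion-free function $\mathit{step}$ reads the three components and evaluates $\mathsf{error}$ if $q$ is the halting state. Otherwise it computes the next components with $\mathsf{let}$ and returns their representation.

For (1), take $e_C=(\mathsf{fun}\,f(x).\,f\,(\mathit{step}\,x))\ \mathit{init}$. Then $\models e_C:t$ exactly when $C$ runs forever.

For (2), take

$$e_C=\lambda h.\ \mathsf{let}\ y=h[\mathsf{Int}\to\mathsf{Int}]\ \mathit{step}\ \mathit{init}\ \mathsf{in}\ \mathsf{true}.$$

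If $C$ runs forever, interpret $\alpha$ at every index as the set of representations of reachable configurations. This set contains $\mathit{init}$, and $\mathit{step}$ maps it safely into itself. Hence $\models e_C:t$. If $C$ halts, the well-typed client that passes a large enough Church numeral reaches $\mathsf{error}$. Then $\models e_C:t$ fails, by Lemmas 5.2 and A.1.

In both cases, the machines for which $e_C:t$ is derivable form a recursively enumerable subset of those that run forever. The inclusion must be proper. ∎

## 8 Related Work

**Soundness of Refinements.** Our starting point is $\lambda_{RF}$ [Borkowski et al. 2022, 2024], whose existentials come from Knowles and Flanagan [2009]. Bovel et al. [2026] mechanize soundness with bounded polymorphism, unions, intersections and recursive types. Ferrarini et al. [2027] model impredicative polymorphism together with inductive types and higher-order equality, and they also advocate quantification over indexed families. These calculi have features that ours lacks, and their results concern soundness and consistency. Our contribution is the converse direction. Note that our sound oracles must allow for divergence and nondeterminism, so they cannot treat function variables as total mathematical functions.

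**Relative Completeness.** The closest work is by Unno et al. [2013], who obtain completeness in the sense of Cook [1978] by passing codes of closures as extra integer parameters. Unno et al. [2018] extend this line to nondeterminism and to properties beyond safety. Our canonical function types build on their idea, which is related to defunctionalization [Reynolds 1972]. Dal Lago and Gaboardi [2011] prove relative completeness of linear dependent types for PCF. All three treat simply typed languages and rely on undecidable logics. To our knowledge, Theorem 6.1 is the first completeness theorem for SMT-style refinements of impredicative System F. Its new ingredients are canonical types closed under instantiation, and certificates that keep the queries quantifier-free.

**Other Completeness Results.** Honda et al. [2006] prove completeness of program logics whose assertions can describe function application. Intersection-style types give complete systems for finite-data programs [Kobayashi 2009] and for Scott-open properties [Riba and Donadille 2026]. Sato et al. [2015] reduce refinement type checking to assertion checking, and our testers follow their idea. Lemma 6.10 uses the safety of a tester to construct a typing derivation for the original program.

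**Ghosts and Indices.** The features we add have precedents. Index quantifiers appear in Dependent ML [Xi and Pfenning 1999] and in implicit refinement types [Tondwalkar et al. 2021]. Indexed type variables resemble abstract refinements [Vazou et al. 2013] and the reading of type variables as predicate variables [Wadler 2007]. T-Open follows Dunfield and Pfenning [2004], and the η-rules follow Mitchell [1988]. Treating derivations as data echoes the data propositions of Borkowski et al. [2022].

## 9 Conclusions & Future Work

At positive signatures, $\lambda_{RI}$ accepts exactly the System F programs that are safe with all well-typed clients, provided that the program is recursion-free or the operators are the primitive recursive functions. Two directions remain.

**1. Richer Signatures.** Theorem 7.2 excludes an effective complete oracle for negative type quantifiers. We have not settled whether completeness holds there relative to arithmetic.

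**2. Smaller Derivations.** Our construction can produce very large types, and it is not a practical inference algorithm. It would be useful to identify programs that admit small indexed typings, and to mechanize the proof.

## A Proofs of $\lambda_{RI}$ Soundness

**Lemma A.1 (Evaluation).**

1. *$\mathcal E_m(A)$ decreases with $m$, and a value belongs to it exactly when it belongs to $A_m$.*
2. *A reducible term belongs to $\mathcal E_m(A)$ if $m=0$, or if all its one-step reducts belong to $\mathcal E_{m-1}(A)$.*
3. *If $e\in\mathcal E_m(A)$, and $E[v]\in\mathcal E_l(A')$ for all $l\le m$ and $v\in A_l$, then $E[e]\in\mathcal E_m(A')$.*

*Proof.* Parts (1) and (2) are immediate. For (3), take a reduction of $E[e]$ to an irreducible term in at most $m$ steps. It begins by reducing $e$ to an irreducible term, say in $j$ steps. That term is a value in $A_{m-j}$, and the assumption covers the remaining steps. ∎

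**Lemma A.2 (Substitution).** *Denotations decrease with the step index and depend only on free variables. Moreover,*

$$[\![t[v/x]]\!]^\theta=[\![t]\!]^{\theta[x\mapsto\theta v]},\qquad[\![t[U/\alpha]]\!]^\theta=[\![t]\!]^{\theta[\alpha\mapsto[\![U]\!]^\theta]},$$

*where $\lambda\bar\imath.s$ denotes $\bar n\mapsto[\![s]\!]^{\theta[\bar\imath\mapsto\bar n]}$.*

*Proof.* Use induction on $t$ for each claim. In the last equation, the case $\alpha\langle\bar v\rangle$ follows from the first equation. For $\alpha\{\nu:p\}$, note that $\theta\models p\wedge q$ exactly when $\theta\models p$ and $\theta\models q$. Since $p$ does not mention the variables of $\Delta$, restricting by $p$ commutes with the union that interprets $\exists\Delta$. ∎

*Proof of Lemma 5.2.* Use simultaneous induction on derivations, for all $m$ and $\theta$. A valuation in $[\![\Gamma]\!]_m$ also lies in $[\![\Gamma]\!]_l$ for $l\le m$. Thus the hypothesis for a subtyping premise gives inclusions at all these indices, and hence an inclusion of the sets $\mathcal E_m$. This settles T-Sub.

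*Subtyping.* S-Refl is immediate, and S-Base is soundness of the oracle. For S-Func, take $l\le m$ and $v'\in[\![s']\!]_l\subseteq[\![s]\!]_l$, and use the second premise at $\theta[x\mapsto v']$ and index $l$. For S-Witn, the witness is $\theta v$, by Lemmas A.1(1) and A.2. For S-Bind, extend $\theta$ by the given witness. For S-Poly, extend it by an arbitrary interpretation of $\alpha$.

*T-Var, T-Op, T-Any.* A variable belongs to its declared type. If it has base type $b$, its value is an integer in $[\![b]\!]_m$ that satisfies $\nu=x$. Any index expression reduces deterministically to an integer of its type, which satisfies $\nu=w$. Every reduct of $\mathsf{any}_b$ belongs to $[\![b]\!]$.

*T-Halt, T-Err, T-If.* The term $\mathsf{halt}$ has no irreducible reduct. For T-Err, soundness of the oracle excludes any $\theta$. For T-If, the formula reduces deterministically. Use the premise for the selected branch, assigning $0$ to its guard variable, and apply Lemma A.1(2).

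*T-Def, T-Inst.* For the first, extend $\theta$ by the value of $w$. For the second, the oracle ensures that $\theta\bar v$ satisfies the guard, and Lemma A.2 gives the required inclusion.

*T-Abs.* Let $F$ be the function after applying $\theta$. We show $F\in[\![t_0]\!]_l$ for $l\le m$, by strong induction on $l$. Take integers satisfying the guard, an index $j\le l$, and $v\in[\![s]\!]_j$. The application $F\,v$ is reducible, which suffices if $j=0$. Otherwise $F\in[\![t_0]\!]_{j-1}$, so the premise at index $j-1$ places the reduct in $\mathcal E_{j-1}([\![t]\!])$. Apply Lemma A.1(2).

*T-TAbs, T-Eta, T-TEta.* Unfold the denotation of the conclusion's type, and extend $\theta$ by the integers, argument or interpretation that it supplies. For the η-rules, the premise is exactly the required membership. For T-TAbs, it gives that membership after one step.

*T-App, T-TApp.* By Lemma A.1(3), we may assume that the subterms are values in their types. For T-App, use the function clause, with the argument as existential witness. For T-TApp, instantiate with $[\![U]\!]^\theta$ and use Lemma A.2.

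*T-Let, T-Open.* Apply Lemma A.1(3) to the first premise. A resulting value at index $l$, together with its witnesses for $\Delta$ in T-Open, extends $\theta$ to the environment of the second premise at index $l$. That premise finishes T-Open. For T-Let, use also Lemma A.1(2). ∎

## B Proof of the Coding Lemma

**Lemma B.1 (Bounded Runs).** *If $M$ is closed, F-typed and recursion-free, some $K$ bounds the number of β-steps in every reduction from $M$.*

*Proof.* Collapse all integers to one constant $\bullet$. Let operators and $\mathsf{any}$ return $\bullet$, let a conditional on $\bullet$ take either branch, and let $\mathsf{halt}$ be irreducible. Call $E[\mathsf{halt}]$ and $E[\mathsf{error}]$ *aborted*.

We use Girard's reducibility method [Girard et al. 1989]. For a set $A$ of closed values, let $\mathcal S(A)$ consist of the closed terms that have no infinite reduction and whose irreducible reducts are aborted or in $A$. It contains $A$ and the aborted terms, and it has two closure properties:

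- A reducible term belongs to $\mathcal S(A)$ if all its one-step reducts do.
- If $e\in\mathcal S(A)$ and $E[v]\in\mathcal S(A')$ for all $v\in A$, then $E[e]\in\mathcal S(A')$.

Interpret every base type as $\{\bullet\}$, and variables of kind $\star$ as arbitrary sets of closed values. A value belongs to $\sigma\to\tau$ if its applications to members of $\sigma$ lie in $\mathcal S(\tau)$. It belongs to $\forall\alpha{:}\kappa.\tau$ if its type application lies in $\mathcal S(\tau)$ for every allowed interpretation of $\alpha$. This interpretation commutes with type substitution.

By induction on F typing, each recursion-free term of type $\tau$ lies in $\mathcal S(\tau)$ under every closing substitution that respects types. Abstractions and $\mathsf{any}$ use the first closure property. Term and type applications use the second. Operators, $\mathsf{let}$ and conditionals use both. The remaining cases are immediate.

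The reduction tree of the collapsed $M$ therefore has no infinite path. It is finitely branching, so König's lemma makes it finite. Every reduction of $M$, up to its first $\mathsf{halt}$ step, maps to a path with the same β-steps. No β-step follows a $\mathsf{halt}$ step. ∎

**Lemma B.2 (Bounded Certificates).** *If $M$ is recursion-free, its live certificates have bounded size as trees.*

*Proof.* By Lemmas 6.6 and B.1, a certificate of a request has at most $K$ β-nodes. The same holds for a live certificate of an evaluation fact, since its reduction can be appended to that of its request.

Let $H$ be the number of occurrences in $M$, and follow a branch from the root of a certificate. Every $\mathrm{Ret}$ node is a β-node, and $\mathrm{Call}$ facts are premises only of β-nodes. A stretch without β-nodes therefore consists of at most one $\mathrm{Call}$ node, then $\mathrm{Reach}$ nodes for successively enclosing occurrences, then $\mathrm{Val}$ nodes for successively smaller ones. Its length is at most $2H+1$. Live certificates thus have height at most $(K+1)(2H+2)$. Their branching is bounded too, so they have at most $S$ clause nodes, for some $S$.

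It remains to bound the values at those nodes. In an evaluation clause with conclusion $A$, each value in $\mathrm{req}(A_j)$ is a subtree of $\mathrm{req}(A)$ or the result of an earlier premise. Only the abstraction clause builds a new closure, and it increases closure depth by at most one.

By induction, if a certificate of $A$ has $j$ clause nodes, its values exceed the maximum depth in $\mathrm{req}(A)$ by at most $j$. A second induction, starting from $\mathrm{Reach}_M()$, bounds the depths in a request certificate by its number of clause nodes. So all values in live certificates have depth at most $2S$. Environments have bounded length, and hence these values have bounded size. ∎

*Proof of Lemma 6.7.* Suppose first that $e$ is recursion-free. Then so is $M$. Let $\mathcal T$ contain all trees within the size bound of Lemma B.2. The *shape* of a tree is obtained by blanking its integer leaves. There are finitely many shapes in $\mathcal T$, and we number them. Code a tree by its shape number followed by its integer leaves from left to right, padded with zeros to a common length $N$.

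The code of an integer $x$ is a constant followed by $x$ and zeros. For fixed shapes of $\bar T$, each component of the code of $g(\bar T)$ is a constant or a component of an argument's code. A finite case distinction with $\mathsf{ite}$ proves (1).

For (2), fix the shapes of $\pi$ and $\bar a$. Either these shapes already prevent $\pi$ from certifying $R(\bar a)$, or what remains is a finite conjunction of conditions on leaves. Each condition is an equality between leaves or literals, or has one of the forms $n=op(\bar n)$, $n\ne0$ and $n=0\vee n=1$. Conjoin the equations that fix the shape numbers and padding. The disjunction over all choices of shapes is the required formula $\widehat R$.

Suppose instead that $\mathcal O$ is the set of primitive recursive functions. Let $\mathcal T$ contain all trees, take $N=1$, and use a standard primitive recursive numbering. The constructors are primitive recursive, which gives (1). Checking a certificate means checking at each node one of finitely many clauses, whose operators are primitive recursive. This check is itself primitive recursive, which gives (2). ∎
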